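# Feature Mixing: The Optimum of Adversarial Training Is Not Purified

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li proved that, on data built from about $k$ out of $d$ dictionary atoms, adversarial training makes a two-layer network robust by *purifying* its neurons. We show that purity, which holds along their training trajectory, fails at the optimum.

We keep their data model and network, train all parameters, and use standard weight decay in an explicit range. When the atoms are exchangeable, **every global minimizer** of the adversarial objective is robust at their radius, and yet its neurons are mixed. The share of weight that neurons place on their $s$ largest atoms tends to zero if $s=o(d/k)$. With constant input noise, it tends to zero only in that case.

We also determine the resources that robustness needs. For continuously distributed coefficients and $\ell_2$ radius $1/\sqrt d\ll\tau\ll1/\sqrt k$, the least weight norm is $\Theta(\sqrt{kd})$ and the least width is $\Theta(\tau^2kd)$. One network attains both, and the width lower bound holds at every depth. Pure neurons need norm $\Omega(d)$.

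# 1 Introduction

Adversarial training [15] changes the features that a network learns. Allen-Zhu and Li [1] explained this change in the sparse coding model, where an input combines about $k$ out of $d$ orthogonal atoms. After clean training, a neuron has $O(1)$ large components along atoms, plus a small dense mixture that an attacker can exploit. Adversarial training neutralizes the mixture with a small change of the weights. The result is robust at $\ell_2$ radius almost $1/\sqrt k$, while linear classifiers fail at radius $O(1/\sqrt d)$.

That theorem concerns one trajectory of gradient descent. A natural strengthening would say that the adversarial objective itself selects pure neurons, whichever algorithm minimizes it. Xing et al. [20] proved a statement of this kind within a restricted class of networks.

> **Questions**
>
> *Is the optimum of regularized adversarial training purified? If not, how many atoms does an optimal neuron use? How small can a robust network be?*

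**Our results.** We measure a network by its width and by the norm $\sum_i|a_i|\|w_i\|_2$ that weight decay controls. Under the assumptions in Sections 2 and 5, we prove the following.

1. Every global minimizer is robust, and its neurons mix atoms at the scale $d/k$ (Theorem 5.1). For the running example $k=d^{0.36}$ of [1], this is $d^{0.64}$ atoms.
2. A robust network of norm $O(\sqrt{kd})$ exists in which no neuron has correlation above $O(\sqrt{k/d})$ with any atom (Theorem 5.2). This norm is optimal, and neurons with $s$ atoms need norm $\Omega(d/\sqrt s)$ (Theorem 5.3).
3. With $m$ first-layer neurons, $k\ll m\le d$, the best robust radius is $\Theta(\sqrt{m/(kd)})$, whatever the later layers compute (Theorem 5.4). So the width $d^{1+c_0}$ used in [1] is optimal for its radius up to a factor $d^{O(c_0)}$.

> **Feature mixing**
>
> A robust network with weight concentrated on a few atoms per neuron can discard that weight, at almost no cost in adversarial loss. This remains possible until the weight is spread over about $d/k$ atoms per neuron.

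**Scope.** Our results concern the population objective. They do not contradict [1], which follows a particular trajectory with a frozen output layer, a prescribed bias and a different regularizer. They show that its conclusion about features cannot be extended to minimizers under standard weight decay.

## 1.1 Related Works

**Purification at the optimum.** The closest work is [20]. It shows that near-minimizers of the adversarial loss are purified within a class of networks. In that class each neuron uses $o(d/k)$ atoms, and all weights on a given atom have the same sign. We restrict neither supports nor signs, we include weight decay, and we reach the opposite conclusion. Our construction relies on cancellation between weights of opposite signs.

**Superposition and robustness.** Elhage et al. [9] linked vulnerability to storing more features than dimensions. Gorton and Lewis [12] and Elimadi [10] study how adversarial training reduces such superposition. Stevinson et al. [18] derive optimal attacks on linear bottlenecks, and Xie et al. [19] attribute fragility to compression. Our results separate two effects in this model. Having too few neurons costs robustness, at a rate we determine. Having many atoms per neuron costs at most a constant factor in the radius.

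**Size of robust models.** The lower bounds of [1] cover neural tangent kernels and constant-degree polynomials. The law of robustness [5, 6] concerns fitting noisy labels, and Li et al. [14] give exponential size bounds on worst-case distributions. Our bounds are for trainable networks on the task of [1], and they are matched by a construction.

**Techniques.** Hashing sparse vectors into blocks is standard in sketching [7]. Ardeshir, Hsu and Sanford [2] showed that averages of random neurons can have much smaller norm than the natural representation of parity. Coupling lower bounds for robustness appear in [4]. We also use Maurey's sampling method [3], the Hoeffding decomposition [8], the contraction inequality [13], and Lindeberg replacement with the zero-bias transform [11].

# 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. Positive constants $c,C$ depend only on the constants in the assumptions below, and may change from line to line. Both $d$ and $k$ exceed a large constant, and $k\le d^{0.499}$.

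**Sparse coding model.** Following [1], let $\mathbf M$ be an orthogonal $d\times d$ matrix with columns (atoms) $\mathbf M_j$, and let

$$x=\mathbf Mz+\xi,\qquad y=\mathsf{sign}\langle w^\star,z\rangle,\qquad |w_j^\star|=\Theta(1).$$

Here $\mathsf{sign}(0)=1$. The noise $\xi\sim\mathcal N(0,\sigma^2\mathbf I/d)$ is independent of $z$, and $0\le\sigma\le O(1)$. We omit the optional spike noise of [1].

**Assumption 2.1.** *The $z_j$ are independent and symmetric, with $|z_j|\in\{0\}\cup[k^{-1/2},1]$. For a constant $C_0$,*

$$\mathbb Ez_j^2=\Theta(1/d),\qquad \Pr[|z_j|=1]=\Omega(1/d),\qquad \Pr[0<|z_j|\le C_0/\sqrt k]=\Omega(k/d).$$

**Definition 2.2.** *An instance is*

- ***homogeneous*** *if the $z_j$ are identically distributed and all $|w_j^\star|=1$;*
- ***noisy*** *if $\sigma=\Theta(1)$;*
- ***spread*** *if, for a constant $c_*>0$, the law of each $\sqrt k z_j$ dominates $c_*k/d$ times Lebesgue measure on $[1,2]$.*

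Here is an instance with all three properties. Take $w^\star=\mathbf 1$ and $\sigma=1$. Let $|z_j|$ be $1$ with probability $1/d$, uniform on $[1/\sqrt k,2/\sqrt k]$ with probability $k/d$, and $0$ otherwise.

**Fact 2.3.** *For all $j$, all $u\in\mathbb R^d$ and all $t>0$,*

$$\Pr[z_j\ne0]\le Ck/d,\qquad \mathbb E\langle u,x\rangle^2\le C\|u\|^2/d,\qquad \Pr[|\langle w^\star,z\rangle|\le t]\le C(t+k^{-1/2}).$$

The first two bounds follow from the second moments. The third is a Littlewood–Offord bound [1, Lemma H.1a].

# 3 Warmup Intuitions

This section is informal. Take $\mathbf M=\mathbf I$ and $w^\star=\mathbf 1$.

**Pure neurons are expensive.** A purified network thresholds each of the $d$ coordinates and adds the results, so its norm is about $d$. Suppose instead that we split the coordinates into blocks of size $g$ and threshold the block sums. The norm drops to $(d/g)\sqrt g=d/\sqrt g$. Thresholding still removes the noise as long as most blocks contain no active atom, which allows $g\approx d/k$.

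**One partition is not robust.** About $k$ blocks fire, so the input gradient has length $\sqrt{kg}\approx\sqrt d$. This is as bad as a linear classifier.

**Centered blocks are robust on average.** Replace the indicator $\mathbf 1_G$ of a block by $\mathbf 1_G-(g/d)\mathbf 1$, and average over all blocks. The norm stays at $\sqrt{kd}$, and the neurons become isotropic in $\mathbf 1^\perp$. A perturbation of length $\tau$ now moves a typical unit neuron by $\tau/\sqrt d$, and the output by $\tau\sqrt k$. This matches the sensitivity of the purified network.

# 4 Learner Network and Training Objective

We use the symmetric network of [1], without pre-activation noise and with all parameters trainable:

$$f(x)=\sum_{i=1}^m a_iT_{b_i}(\langle w_i,x\rangle),\qquad T_b(r)=\mathsf{ReLU}(r-b)-\mathsf{ReLU}(-r-b),\qquad a_i,b_i\in\mathbb R.$$

The function $T_b$ is odd and $2$-Lipschitz. For $\alpha>0$ and any symmetric random variable $\zeta$ with finite mean,

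$$T_b(\alpha r)=\alpha T_{b/\alpha}(r),\qquad \mathbb E\,T_b(r+\zeta)=\mathbb E\,T_{b-\zeta}(r).\tag{4.1}$$

With $\ell(r)=\log(1+e^{-r})$, define

$$\mathbf{Loss}_\tau(f)=\mathbb E\sup_{\|\delta\|\le\tau}\ell(yf(x+\delta)),\qquad \mathbf{Obj}(f)=\mathbf{Loss}_\tau(f)+\frac\lambda2\sum_i(a_i^2+\|w_i\|^2).$$

The *robust error* is the probability that some $\delta$ with $\|\delta\|\le\tau$ gives $\mathsf{sign}f(x+\delta)\neq y$. It is at most $\mathbf{Loss}_\tau(f)/\log2$.

The *norm* of the network is $R(f)=\sum_i|a_i|\|w_i\|$. The penalty in $\mathbf{Obj}$ is at least $\lambda R(f)$, with equality after rescaling each neuron [16].

**Definition 4.1** (purity). *Let $\theta_{ij}=|\langle w_i,\mathbf M_j\rangle|/\|w_i\|$, ignoring zero neurons. For $s\in[d]$, let*

$$\mathsf{Pur}_s(f)=\sum_i\frac{|a_i|\|w_i\|}{R(f)}\ \max_{|H|=s}\sum_{j\in H}\theta_{ij}^2\ \in[0,1].$$

Thus $\mathsf{Pur}_s(f)=1$ when every neuron uses at most $s$ atoms.

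# 5 Statements and Explanations of the Results

## 5.1 The Features of Global Minimizers

**Theorem 5.1** (feature mixing). *Consider a homogeneous instance that is noisy or spread. Suppose*

$$m\ge d,\qquad \lambda=\frac{\Lambda}{\sqrt{kd}}\ \text{ with }\ k^{-1/2}\le\Lambda\le c,\qquad \frac{\log^2d}{\sqrt d}\le\tau\le\frac{c\Lambda}{\sqrt k}.$$

*Let $f$ be any width-$m$ network whose objective is within $\gamma\le\Lambda$ of the infimum over width-$m$ networks. Then:*

*(a) It is robust: $\mathbf{Loss}_\tau(f)\le C\Lambda^{1/6}$. Also $c\sqrt{kd}\le R(f)\le C\Lambda^{-5/6}\sqrt{kd}$.*

*(b) It is mixed: for every $s\in[d]$,*

$$\mathsf{Pur}_s(f)\le\frac C\Lambda\left(\sqrt{\frac{sk}d}+\tau\sqrt k+\gamma\right).$$

*(c) The scale $d/k$ is sharp: if the instance is noisy, then $\mathsf{Pur}_s(f)\ge c\Lambda^{5/2}\min\{1,sk/d\}$ for every $s\in[d]$.*

Fix a small $\Lambda$, and let $\tau\sqrt k\to0$ and $\gamma\to0$. On a noisy instance, the theorem gives

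$$\mathsf{Pur}_s(f)\to0\quad\Longleftrightarrow\quad s=o(d/k).$$

**At the parameters of [1].** Take $k=d^{0.36}$, $m=d^{1+c_0}$ and $\tau=k^{-1/2}d^{-c_0}$ for a small constant $c_0$, as in [1, Theorem F.1]. Choose $\Lambda=d^{-c_0/2}$ and $\gamma\le d^{-c_0}$. The robust error is then $O(d^{-c_0/12})$. Even the $d^{0.64-2c_0}$ largest atoms of each neuron carry, on average, only an $O(d^{-c_0/2})$ share of its weight.

## 5.2 The Optimal Norm and Width

**Theorem 5.2** (a mixed robust network). *Consider any instance. Suppose*

$$k^{-1/12}\le\varepsilon\le1,\qquad m\ge C\varepsilon^{-12}k,\qquad \tau\le c\varepsilon^6\sqrt{\frac{\min\{m,d\}}{kd}}.$$

*Then some width-$m$ network satisfies*

$$\mathbf{Loss}_\tau(f)\le\varepsilon,\qquad R(f)\le C\varepsilon^{-5}\sqrt{kd},\qquad \max_{i,j}\theta_{ij}\le C\varepsilon^{-4}\sqrt{k/d}.$$

*It can be taken to have all $a_i=1$ and one common positive bias, as in [1].*

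Below, $\varepsilon_0>0$ is a sufficiently small constant.

**Theorem 5.3** (norm lower bounds). *Let $f$ have any width and satisfy $\mathbf{Loss}_\tau(f)\le\varepsilon_0$.*

*(a) On a homogeneous instance, if each neuron uses at most $s$ atoms, then $R(f)\ge cd/\sqrt s$.*

*(b) On a spread instance with $\tau\ge C/\sqrt d$, we have $R(f)\ge c\sqrt{kd}$. If the instance is also noisy, this holds for every $\tau\ge0$.*

*(c) On a noisy instance with $\tau\ge C/\sqrt d$, for every $s\in[d]$,*

$$R(f)\left(\mathsf{Pur}_s(f)+\sqrt{\frac d{sk}}\right)\ge c\sqrt{kd}.$$

*Taking $s=d$ gives $R(f)\ge c\sqrt{kd}$ here too.*

Part (a) also applies at weaker weight decay than Theorem 5.1 covers. At the parameters of [1], take any $\lambda\in[1/d,\ d^{-c_0/2}/\sqrt{kd}]$. Networks with $O(1)$ atoms per neuron have objective $\Omega(1)$, while the infimum is $O(d^{-c_0/12})$.

**Theorem 5.4** (width lower bound). *Consider a spread instance. Let $f(x)=\Phi(\mathbf Wx)$, where $\mathbf W\in\mathbb R^{m\times d}$ and $\Phi$ is any measurable function. Then $f$ has robust error at least $\varepsilon_0$ at radius*

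$$\tau=C\left(\frac1{\sqrt d}+\sqrt{\frac m{kd}}\right).$$

Taking $\mathbf W=\mathbf I$ shows that no classifier does better than radius $O(1/\sqrt k)$.

**Robustness costs width, and no extra norm.** Fix a small target loss on a noisy, spread instance. The least norm is $\Theta(\sqrt{kd})$ for every $0\le\tau\ll1/\sqrt k$, so it has the same order for clean and robust classification. The least width is $\Theta(\tau^2kd)$ for $1/\sqrt d\ll\tau\ll1/\sqrt k$.

# 6 Overview of the Proofs

A cheap mixed network does not by itself constrain the features of minimizers. To prove Theorem 5.1b, we take an arbitrary network and improve it in three steps.

1. We remove the direction $\mathbf Mw^\star$ from all neurons and average over permutations of the atoms. By convexity, the new clean loss is essentially at most the old adversarial loss.
2. In each neuron, we replace the contribution of its $s$ largest atoms by an independent copy, which becomes a random bias. This saves about a $\mathsf{Pur}_s/2$ fraction of the norm. A single neuron may change a great deal, but the permutation average changes by only $O(R\sqrt s/d)$.
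3. We sample $m$ neurons. They are isotropic, so their adversarial loss is close to their clean loss.

Since $R\approx\sqrt{kd}$, the error in the second step vanishes when $s\ll d/k$.

For the converse, we compare two ways of shifting the mean of the input. Tilting the active coefficients changes the label, while a dense adversarial translation does not. A robust network must tell these apart. Lindeberg replacement shows that coordinates with $\theta_{ij}\ll\sqrt{k/d}$ contribute very little to doing so.

# 7 Conclusion

In the sparse coding model, robustness does not require pure features, and the regularized optimum avoids them. Several questions remain open. We do not know whether gradient descent reaches the mixed optimum efficiently. We have not determined the purity of minimizers for $\lambda\lesssim\tau/\sqrt d$, on non-homogeneous instances, or against $\ell_\infty$ attacks. We have not optimized the powers of $\varepsilon$ and $\Lambda$.

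# Appendix: Complete Proofs

Section A gives two averaging lemmas, and Section B builds the mixed network. Section C shows how to mix an arbitrary network. Sections D and E prove the remaining lower bounds, and Section F proves Theorem 5.1.

After a rotation and sign changes, we assume $\mathbf M=\mathbf I$ and $w_j^\star>0$. By (4.1), we may write any network as $f=\sum_ia_iT_{b_i}(\langle u_i,\cdot\rangle)$ with $\|u_i\|=1$ and $R=R(f)=\sum_i|a_i|$. For $H\subseteq[d]$, the vector $u_H$ agrees with $u$ on $H$ and is zero elsewhere. Let $H_i$ index the $s$ largest coordinates of $u_i$ in absolute value, so that

$$R\cdot\mathsf{Pur}_s(f)=\sum_i|a_i|\,\|(u_i)_{H_i}\|^2.$$

## A Two Averaging Lemmas

Let $e=\mathbf 1/\sqrt d$ and $\mathbf P=\mathbf I-ee^\top$. Let $\pi$ be a uniformly random permutation matrix. For $v\perp e$, symmetry and a trace computation give

$$\mathbb E_\pi(\pi v)(\pi v)^\top=\frac{\|v\|^2}{d-1}\mathbf P.\tag{A.1}$$

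**Lemma A.1** (sampling). *Let $F(x)=\rho\,\mathbb E[aT_b(\langle u,x\rangle)]$ for a random triple $(a,u,b)$ with $|a|\le1$, $\|u\|\le1$ and $\mathbb Euu^\top\preceq\frac2d\mathbf I$. For every $m$, there are $m$ values of the triple such that $f=\frac\rho m\sum_ia_iT_{b_i}(\langle u_i,\cdot\rangle)$ satisfies $R(f)\le\rho$ and*

$$\mathbf{Loss}_\tau(f)\le\mathbf{Loss}_0(F)+C\rho\left(\frac\tau{\sqrt{\min\{m,d\}}}+\frac1{\sqrt{md}}\right).$$

*Proof.* Draw the triples independently and put $Q=f-F$. Then

$$|f(x+\delta)-F(x)|\le|F(x+\delta)-F(x)|+|Q(x)|+|Q(x+\delta)-Q(x)|.$$

For $\|\delta\|\le\tau$, the first term is at most $2\rho\,\mathbb E|\langle u,\delta\rangle|\le C\rho\tau/\sqrt d$. The second satisfies $\mathbb EQ(x)^2\le(4\rho^2/m)\,\mathbb E\langle u,x\rangle^2\le C\rho^2/(md)$.

For the third term, fix $x$. The maps $\phi_i(r)=a_i[T_{b_i}(\langle u_i,x\rangle+r)-T_{b_i}(\langle u_i,x\rangle)]$ are $2$-Lipschitz and vanish at $0$. For such maps and independent random signs $\epsilon_i$, the contraction inequality [13, Theorem 4.12] states that $\mathbb E\sup_{r\in S}|\sum_i\epsilon_i\phi_i(r_i)|\le4\,\mathbb E\sup_{r\in S}|\sum_i\epsilon_ir_i|$ for every bounded $S\subset\mathbb R^m$. Together with symmetrization, it gives

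$$\mathbb E\sup_{\|\delta\|\le\tau}|Q(x+\delta)-Q(x)|\le\frac{8\rho\tau}m\,\mathbb E\Big\|\sum_i\epsilon_iu_i\Big\|\le\frac{8\rho\tau}{\sqrt m}.$$

Since $\ell$ is $1$-Lipschitz, the claimed bound holds on average over the draw. Hence it holds for some draw. $\square$

Write $\mathsf{Sym}\,h(x)=\mathbb E_\pi h(\pi x)$.

**Lemma A.2** (a few coordinates do not matter). *Consider a homogeneous instance. Let $h(x)=\phi(\langle u,x\rangle)$, where $\phi$ is $2$-Lipschitz and $\|u\|\le1$. If $|H|\le s$, then*

$$\big\|\mathsf{Sym}\big(h-\mathbb E[h\mid x_{H^c}]\big)\big\|_{L^2}\le C\sqrt s/d.$$

*Proof.* The coordinates of $x$ are i.i.d. Let $h=\sum_{A\subseteq[d]}h_A$ be the orthogonal Hoeffding decomposition [8], and write $\mathrm{Var}_j$ for the variance over $x_j$ alone. We use two standard identities (see [17, Chapter 8]):

$$h-\mathbb E[h\mid x_{H^c}]=\sum_{A\cap H\neq\emptyset}h_A,\qquad \sum_A|A|\,\|h_A\|_{L^2}^2=\sum_j\mathbb E\,\mathrm{Var}_j(h).$$

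The last sum is at most $\sum_j4u_j^2\,\mathbb Ex_j^2\le C/d$.

Fix $B\subseteq[d]$. For each $\pi$, let $A_\pi$ be the set of positions to which $\pi$ moves the coordinates in $B$. It is a uniform set of size $|B|$. The $B$-component of the symmetrized function is

$$\mathbb E_\pi\big[\mathbb 1_{A_\pi\cap H\ne\emptyset}\ h_{A_\pi}(\pi x)\big].$$

By the triangle inequality and Cauchy–Schwarz, its squared norm is at most

$$\Pr[A_\pi\cap H\ne\emptyset]\cdot\mathbb E_\pi\|h_{A_\pi}\|_{L^2}^2\le\frac{s|B|}d\binom d{|B|}^{-1}\sum_{|A|=|B|}\|h_A\|_{L^2}^2.$$

Summing over $B$ gives $\frac sd\sum_A|A|\,\|h_A\|_{L^2}^2\le Cs/d^2$. $\square$

*Proof of Theorem 5.3a.* Apply Lemma A.2 to each neuron, with $H$ equal to its support. The conditional expectation is zero, because the neuron is odd and $x$ is symmetric. Hence $\|\mathsf{Sym}f\|_{L^2}\le CR\sqrt s/d$. The pair $(\pi x,y)$ has the same law as $(x,y)$, so convexity gives

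$$\varepsilon_0\ge\mathbf{Loss}_0(f)\ge\mathbf{Loss}_0(\mathsf{Sym}f)\ge\log2-CR\sqrt s/d.\qquad\square$$

## B A Mixed Robust Network

*Proof of Theorem 5.2.* Let $\eta=c_1\varepsilon^8$ for a small constant $c_1$. Set $g=\lfloor\eta d/k\rfloor$ and $b=\eta^{1/4}/\sqrt k$. The assumptions on $\varepsilon$ and $k$ give $1\le g\le d/2$.

For $G\subseteq[d]$, write $X_G=\sum_{j\in G}w_j^\star x_j=Z_G+N_G$, where $Z_G$ comes from $z$ and $N_G$ from $\xi$. Let $X=X_{[d]}$. With $G$ uniform among sets of size $g$, define

$$F_0(x)=\frac dg\,\mathbb E_GT_b(X_G),\qquad F(x)=\frac dg\,\mathbb E_GT_b\Big(X_G-\frac gdX\Big).$$

**Step 1: $F_0$ approximates the signal.** The error $Y_G=T_b(X_G)-Z_G$ has mean zero by symmetry. It always satisfies $|Y_G|\le b+|N_G|$. If $z_G=0$, it also satisfies $|Y_G|\le N_G^2/b$. Now $\Pr[z_G\neq0]\le Cgk/d$, and $N_G$ is an independent Gaussian of variance at most $Cg/d$. So for each fixed $G$,

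$$\mathbb EY_G^2\le C\frac{gk}d\Big(b^2+\frac gd\Big)+C\frac{(g/d)^2}{b^2}\le C\frac gd\sqrt\eta.$$

Choose $n=\lfloor d/g\rfloor$ disjoint random blocks $G_1,\dots,G_n$, each uniformly distributed. Then

$$F_0(x)-\langle w^\star,z\rangle=\frac d{gn}\,\mathbb E_{G_1,\dots,G_n}\sum_lY_{G_l}.$$

For fixed blocks the summands are independent, and $d/(gn)\le2$. So this difference has $L^2$ norm at most $C\eta^{1/4}$.

**Step 2: centering changes little.** The two thresholded values differ by at most $\frac gd|X|$. Both vanish unless $|X_G|+\frac gd|X|>b$. By Chebyshev's inequality, that event has probability at most $Cg/(db^2)\le C\sqrt\eta$. Since $\mathbb EX^2\le C$, Cauchy–Schwarz gives $\mathbb E|F-F_0|\le C\eta^{1/4}$.

**Step 3: the clean loss.** For $A>0$, the bound $\ell(r)\le e^{-r}$ and Fact 2.3 give

$$\mathbf{Loss}_0(AF)\le\mathbb Ee^{-A|\langle w^\star,z\rangle|}+CA\eta^{1/4}\le C\big(A^{-1}+k^{-1/2}+A\eta^{1/4}\big).$$

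Take $A=C_1/\varepsilon$ with $C_1$ large, and then take $c_1$ small. The right side is at most $\varepsilon/2$.

**Step 4: sampling.** By (4.1), $AF$ has the form in Lemma A.1, with $a=1$, a fixed positive bias, and

$$u=\frac{\mathrm{diag}(w^\star)(\mathbf 1_G-\frac gd\mathbf 1)}{\|w^\star\|_\infty\sqrt g},\qquad \rho=\frac{A\|w^\star\|_\infty d}{\sqrt g}\le C\varepsilon^{-5}\sqrt{kd}.$$

We have $c\le\|u\|\le1$ and $\|u\|_\infty\le1/\sqrt g$, which gives the bound on $\theta_{ij}$. By (A.1), $\mathbb Euu^\top\preceq\frac2d\mathbf I$. Under the assumptions on $m$ and $\tau$, Lemma A.1 adds at most $\varepsilon/2$ to the loss. Finally, (4.1) lets us absorb the common output weight into the hidden weights and the bias. $\square$

## C Mixing an Arbitrary Network

**Lemma C.1** (mixing). *Consider a homogeneous instance. Let $\tau\ge\log^2d/\sqrt d$, $m\ge d$ and $s\in[d]$. For every network $f$ of norm $R$, there is a width-$m$ network $f'$ with*

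$$R(f')\le R\Big(1-\tfrac12\mathsf{Pur}_s(f)+\sqrt{s/d}\Big),$$

$$\mathbf{Loss}_\tau(f')\le\mathbf{Loss}_\tau(f)+CR\Big(\frac{\sqrt s}d+\frac\tau{\sqrt d}\Big)+d^{-2}.$$

*Proof.* **Step 1: remove the direction $e$.** Let $t$ be uniform on $[-\tau/2,\tau/2]$, and define

$$F_1(x)=\mathbb E_{\pi,t}f(\mathbf P\pi x+te)=\sum_ia_i\,\mathbb E_\pi\phi_i(\langle\mathbf Pu_i,\pi x\rangle),\qquad \phi_i(r)=\mathbb E_tT_{b_i}(r+t\langle u_i,e\rangle).$$

Each $\phi_i$ is odd and $2$-Lipschitz, so $\|F_1\|_{L^2}\le CR/\sqrt d$.

Let $\mathcal E$ be the event $|\langle e,x\rangle|\le\tau/2$. On $\mathcal E$, the point $\mathbf P\pi x+te=\pi x+(t-\langle e,x\rangle)e$ lies within distance $\tau$ of $\pi x$. Jensen's inequality and permutation invariance give

$$\mathbb E[\ell(yF_1(x))\mathbb 1_{\mathcal E}]\le\mathbf{Loss}_\tau(f).$$

Outside $\mathcal E$ we have $|\sum_jx_j|>\frac12\log^2d$. Bernstein's inequality and the Gaussian tail bound give $\Pr[\mathcal E^c]\le d^{-4}$. Using $\ell(r)\le1+|r|$ and Cauchy–Schwarz,

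$$\mathbf{Loss}_0(F_1)\le\mathbf{Loss}_\tau(f)+d^{-4}+CRd^{-5/2}.\tag{C.1}$$

**Step 2: turn the largest coordinates into a bias.** Let $v_i=(\mathbf Pu_i)_{H_i^c}$ and $u_i'=\mathbf Pv_i$. With an independent copy $x'$ of $x$, define

$$\zeta_i=t\langle u_i,e\rangle+\langle(\mathbf Pu_i)_{H_i},x'\rangle,\qquad \widetilde\phi_i(r)=\mathbb E\,T_{b_i}(r+\zeta_i).$$

The variable $\zeta_i$ is symmetric, and

$$\mathbb E\big[\phi_i(\langle\mathbf Pu_i,x\rangle)\mid x_{H_i^c}\big]=\widetilde\phi_i(\langle v_i,x\rangle).$$

By Lemma A.2, replacing $\phi_i(\langle\mathbf Pu_i,\cdot\rangle)$ with $\widetilde\phi_i(\langle v_i,\cdot\rangle)$ changes its permutation average by at most $C\sqrt s/d$ in $L^2$.

Since $\mathbf Pu_i\perp e$, we have $\|v_i-u_i'\|=|\langle(\mathbf Pu_i)_{H_i},e\rangle|\le\sqrt{s/d}$. By Fact 2.3, replacing $v_i$ with $u_i'$ costs at most another $C\sqrt s/d$. Therefore

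$$F_2(x):=\sum_ia_i\,\mathbb E_\pi\widetilde\phi_i(\langle u_i',\pi x\rangle)\qquad\text{satisfies}\qquad\|F_1-F_2\|_{L^2}\le CR\sqrt s/d.\tag{C.2}$$

Next we bound the new weights. Clearly $\|u_i'\|\le1$. Let $\bar u_i$ be the average coordinate of $u_i$, so $|\bar u_i|\le1/\sqrt d$. Then $v_i=(u_i)_{H_i^c}-\bar u_i\mathbf 1+\bar u_i\mathbf 1_{H_i}$, and $\mathbf P$ annihilates the middle term. Hence

$$\|u_i'\|\le\|(u_i)_{H_i^c}\|+\sqrt{s/d}\le1-\tfrac12\|(u_i)_{H_i}\|^2+\sqrt{s/d}.$$

So $\rho=\sum_i|a_i|\|u_i'\|$ is at most $R$, and is also at most the claimed bound on $R(f')$.

**Step 3: return to width $m$.** Terms of $F_2$ with $u_i'=0$ vanish, because $\widetilde\phi_i$ is odd. If $\rho=0$, take $f'=0$. Otherwise, pick $i$ with probability $|a_i|\|u_i'\|/\rho$ and set

$$a=\mathsf{sign}(a_i),\qquad u=\pi^\top u_i'/\|u_i'\|,\qquad b=(b_i-\zeta_i)/\|u_i'\|.$$

By (4.1), $F_2(x)=\rho\,\mathbb E[aT_b(\langle u,x\rangle)]$. By (A.1), $\mathbb Euu^\top=\mathbf P/(d-1)$. Lemma A.1 gives $f'$ with $R(f')\le\rho$ and

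$$\mathbf{Loss}_\tau(f')\le\mathbf{Loss}_0(F_2)+CR(\tau/\sqrt d+1/d).$$

Combining this with (C.1) and (C.2) finishes the proof. $\square$

## D Lower Bounds on Spread Instances

**Lemma D.1** (label-flipping coupling). *On a spread instance, there is a random vector $\Delta$ with the following properties. Its coordinates are independent, the pair $(z,\Delta)$ is independent of $\xi$, and with $\mu=\mathbb E\Delta$:*

*(i) $\|\mu\|\le C/\sqrt d$ and $\mathrm{Var}(\Delta_j)\le C/(kd)$;*

*(ii) with probability at least $0.4$, $z$ has label $+1$ and $z+\Delta$ has label $-1$;*

*(iii) $\Pr[(z+\Delta,\xi)\in S]\le C\Pr[(z,\xi)\in S]^{1/2}$ for every measurable $S$.*

*Proof.* Let $p$ be the symmetric triangular density on $[5/4,7/4]$. It is bounded by $4$ and is $16$-Lipschitz. Put $q=c_*k/(4d)$. The law of $\sqrt kz_j$ is a mixture in which $p$ has weight $q$. Let $B_j$ indicate that this component was used.

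Choose a constant $t$ with $\Pr[|\langle w^\star,z\rangle|\ge t/2]\le0.05$, and set

$$\Delta_j=-\frac{tB_j}{qd\,w_j^\star}.$$

Property (i) is immediate. The variable $\langle w^\star,\Delta\rangle$ has mean $-t$ and variance $O(1/k)$, so it is at most $-t/2$ with probability at least $0.95$. Since $\Pr[\langle w^\star,z\rangle\ge0]\ge1/2$, property (ii) follows.

The laws of $\sqrt k(z_j+\Delta_j)$ and $\sqrt kz_j$ differ by the signed density $q(p(\cdot+h)-p)$, where $0<h\le C/\sqrt k\le1/4$. This density is supported in $[1,2]$. So their $\chi^2$-divergence is at most $(16qh)^2/(4q)\le C/d$. The likelihood ratio of $z+\Delta$ to $z$ therefore has second moment at most $(1+C/d)^d\le e^C$. Cauchy–Schwarz gives (iii). $\square$

*Proof of Theorem 5.3b.* Call $(z,\xi)$ *good* if $yf(x+\delta)\ge1$ for all $\|\delta\|\le\tau$. By Markov's inequality, it fails to be good with probability at most $C\varepsilon_0$. By (iii), $(z+\Delta,\xi)$ fails with probability at most $C\sqrt{\varepsilon_0}$.

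Suppose $\tau\ge\|\mu\|$. By (ii), with probability at least $0.3$ we have both $f(x+\mu)\ge1$ and $f(x+\Delta)\le-1$. Hence, by (i),

$$0.6\le\mathbb E|f(x+\mu)-f(x+\Delta)|\le2\sum_i|a_i|\,\mathbb E|\langle u_i,\Delta-\mu\rangle|\le\frac{CR}{\sqrt{kd}}.$$

On a noisy instance, the likelihood ratio of $\xi+\mu$ to $\xi$ has second moment $\exp(d\|\mu\|^2/\sigma^2)\le C$. So $(z,\xi+\mu)$ is good except with probability $C\sqrt{\varepsilon_0}$, and the same argument works for every $\tau\ge0$. $\square$

*Proof of Theorem 5.4.* Let $\Pi$ be the orthogonal projection onto the row space of $\mathbf W$, and put $\delta=\mu+\Pi(\Delta-\mu)$. Then $\mathbf W\delta=\mathbf W\Delta$, so $f(x+\delta)=f(x+\Delta)$. Moreover,

$$\mathbb E\|\delta\|^2=\|\mu\|^2+\sum_j\Pi_{jj}\mathrm{Var}(\Delta_j)\le C\Big(\frac1d+\frac m{kd}\Big).$$

By Markov's inequality and (ii), with probability at least $0.3$ the labels differ and $\|\delta\|\le\tau$. In that case, either $x$ has an adversarial example or $x+\Delta$ is misclassified. By (iii), the robust error $E$ satisfies $0.3\le E+C\sqrt E$, so $E\ge\varepsilon_0$. $\square$

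## E Why Neurons Cannot Be Much Denser

*Proof of Theorem 5.3c.* We define a linear functional $D(f)$, bound it below using robustness, and bound it above one neuron at a time.

**Step 1: fix the large coefficients.** Let $z^L$ keep the coordinates of $z$ that exceed $C_0/\sqrt k$ in absolute value. Let $J$ be the set of the other indices. For suitable constants $t$ and $C$, each of the following fails with probability at most $1/5$, by Markov's inequality:

- $|J|\ge d/2$;
- $|\langle w^\star,z^L\rangle|\le t$;
- $\sum_i|a_i|\beta_i\le CR/\sqrt d$, where $\beta_i=|\langle u_i,z^L\rangle|$;
- the adversarial loss conditioned on $z^L$ is at most $5\varepsilon_0$.

Fix a value of $z^L$ satisfying all four, and condition on it. The vector $\zeta=z-z^L$ is supported on $J$. Its coordinates there are independent, symmetric and bounded by $C_0/\sqrt k$, with variances $\nu_j=\Theta(1/d)$.

**Step 2: the functional.** Let $\kappa=(2t+2)/\sum_{j\in J}(w_j^\star)^2\nu_j=\Theta(1)$. Let $\zeta'$ have density

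$$\prod_{j\in J}(1-\kappa w_j^\star\zeta_j)\le e^{-\kappa\langle w^\star,\zeta\rangle}$$

with respect to the law of $\zeta$. The factors are positive because $k$ is large. The mean $\mu=\mathbb E\zeta'$ has coordinates $\mu_j=-\kappa w_j^\star\nu_j$ on $J$. Thus $\langle w^\star,\mu\rangle=-(2t+2)$ and $\|\mu\|\le C/\sqrt d\le\tau$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is supported in $(t,t+1)$ and equals $1$ on the middle third of this interval. Define

$$\Psi(v)=\psi(\langle w^\star,v\rangle)\,\mathbb E_\xi f(z^L+v+\xi),\qquad D(f)=\mathbb E\Psi(\zeta)-\mathbb E\Psi(\zeta'-\mu).$$

**Step 3: $D(f)\ge c$.** If $\psi(\langle w^\star,\zeta\rangle)>0$, then $z^L+\zeta$ has label $+1$. Also $r\ge1-2\ell(r)$ for all $r$. Hence

$$\mathbb E\Psi(\zeta)\ge\mathbb E\psi(\langle w^\star,\zeta\rangle)-10\varepsilon_0\ge c-10\varepsilon_0,$$

where the last step is the Berry–Esseen theorem.

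If $\psi(\langle w^\star,\zeta'-\mu\rangle)>0$, then $\langle w^\star,\zeta'\rangle\in(-t-2,-t-1)$. So $z^L+\zeta'$ has label $-1$, and the density is at most $e^{\kappa(t+2)}$. The vector $-\mu$ is an allowed perturbation, and $r\le\ell(-r)$. Hence $\mathbb E\Psi(\zeta'-\mu)\le5e^{\kappa(t+2)}\varepsilon_0$.

None of these constants depends on $\varepsilon_0$. Taking $\varepsilon_0$ small gives $D(f)\ge c$.

**Step 4: one neuron and one coordinate.** Consider a neuron $T_b(\langle u,\cdot\rangle)$ with $\|u\|=1$, and let $\beta=|\langle u,z^L\rangle|$. Put $\bar T(r)=\mathbb E\,T_b(r+\langle u,\xi\rangle)$. This function is odd and is a Gaussian smoothing at scale $\sigma/\sqrt d$. So

$$|\bar T(r)|\le2|r|,\qquad |\bar T^{(n)}(r)|\le Cd^{(n-1)/2}\quad(n=1,2,3).$$

Replace $\zeta_j$ by $\zeta_j'-\mu_j$, one index $j\in J$ at a time. At step $j$, let $h(r)$ be the expectation of $\psi(\langle w^\star,v\rangle)\,\bar T(\langle u,z^L+v\rangle)$ over the other coordinates of $v$, with $v_j=r$. Those coordinates are independent and centered, with variances $O(1/d)$. Put $\omega_j=1+\sqrt d\,|u_j|$. Leibniz's rule gives

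$$K_n:=\sup_{|r|\le1}|h^{(n)}(r)|\le C\big(\beta+\omega_j^n/\sqrt d\big)\qquad(n=2,3).\tag{E.1}$$

Let $U$ be uniform on $[0,1]$ and $V$ uniform on $[-1,1]$, independent of everything else. By the symmetry of $\zeta_j$,

$$\mathbb E[\zeta_jh(\zeta_j-\mu_j)]=\mathbb E[\zeta_j^2h'(V\zeta_j-\mu_j)]=\nu_j\,\mathbb Eh'(\zeta^*-\mu_j).$$

Here $\zeta^*$ has the law of $V\zeta_j$ reweighted by $\zeta_j^2/\nu_j$. Using the density of $\zeta'_j$ and $\mu_j=-\kappa w_j^\star\nu_j$, we obtain

$$\mathbb Eh(\zeta_j'-\mu_j)-\mathbb Eh(\zeta_j)=\mu_j\big(\mathbb Eh'(\zeta^*-\mu_j)-\mathbb Eh'(\zeta_j-U\mu_j)\big).$$

Both $\zeta^*$ and $\zeta_j$ are symmetric and bounded by $C_0/\sqrt k$, and $|\mu_j|\le C/d$. By Taylor's theorem, each expectation on the right differs from $h'(0)$ by at most

$$CK_2/d+C\min\{K_2/\sqrt k,\ K_3/k\}.$$

Apply (E.1), using $K_3/k$ when $\omega_j\le\sqrt k$ and $K_2/\sqrt k$ otherwise. The change at step $j$ is then at most

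$$\frac{C\omega_j^2}d\left(\frac\beta k+\frac{\min\{1,\omega_j/\sqrt k\}}{\sqrt{kd}}\right).\tag{E.2}$$

**Step 5: summing.** We have $\sum_j\omega_j^2\le4d$. If $|u_j|\le1/\sqrt s$, then $\omega_j/\sqrt k\le2\sqrt{d/(sk)}$. The remaining indices are among the $s$ largest coordinates of $u$, and they satisfy $\omega_j^2\le4du_j^2$. Summing (E.2) over coordinates and neurons gives

$$D(f)\le C\sum_i|a_i|\left(\frac{\beta_i}k+\frac{\|(u_i)_{H_i}\|^2+\sqrt{d/(sk)}}{\sqrt{kd}}\right)\le\frac{CR}{\sqrt{kd}}\left(\mathsf{Pur}_s(f)+\sqrt{\frac d{sk}}\right).$$

The last step uses $\sum_i|a_i|\beta_i\le CR/\sqrt d$ and $s\le d$. Together with Step 3, this proves the claim. $\square$

## F Proof of Theorem 5.1

**(a)** Apply Theorem 5.2 with $\varepsilon=\Lambda^{1/6}\ge k^{-1/12}$. Its width condition holds because $m\ge d\ge Ck^2\ge Ck/\Lambda^2$. So the infimum of the objective is at most $\varepsilon+C\Lambda\varepsilon^{-5}\le C\Lambda^{1/6}$, and therefore

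$$\mathbf{Loss}_\tau(f)+\lambda R(f)\le C\Lambda^{1/6}.$$

This gives both upper bounds. Since $\Lambda$ is small, the loss is at most $\varepsilon_0$. Theorem 5.3b or 5.3c then gives $R(f)\ge c\sqrt{kd}$.

**(b)** Let $f'$ be the network from Lemma C.1. It has width $m$, so

$$\mathbf{Loss}_\tau(f)+\lambda R\le\mathbf{Loss}_\tau(f')+\lambda R(f')+\gamma.$$

Substituting the two bounds of that lemma,

$$\lambda R\Big(\tfrac12\mathsf{Pur}_s(f)-\sqrt{s/d}\Big)\le CR\Big(\frac{\sqrt s}d+\frac\tau{\sqrt d}\Big)+\gamma+d^{-2}.$$

Divide by $\lambda R$, and use $\lambda=\Lambda/\sqrt{kd}$ and $\lambda R\ge c\Lambda$. The terms $\sqrt{s/d}$ and $d^{-2}/\Lambda$ are at most $\sqrt{sk/d}/\Lambda$, so (b) follows.

**(c)** By (a) and Theorem 5.3c, there is a constant $c_2\in(0,1)$ such that

$$\mathsf{Pur}_s(f)+\sqrt{d/(sk)}\ge c_2\Lambda^{5/6}\qquad\text{for all }s\in[d].$$

Let $s_0=\min\{d,\lceil4c_2^{-2}\Lambda^{-5/3}d/k\rceil\}$. Then $\mathsf{Pur}_{s_0}(f)\ge c_2\Lambda^{5/6}/2$, where we use $\mathsf{Pur}_d(f)=1$ if $s_0=d$. The $s$ largest squared coordinates of a vector carry at least a $\min\{1,s/s_0\}$ fraction of the mass of the $s_0$ largest. Hence

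$$\mathsf{Pur}_s(f)\ge\min\{1,s/s_0\}\,\mathsf{Pur}_{s_0}(f)\ge c\Lambda^{5/2}\min\{1,sk/d\}.\qquad\blacksquare$$
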